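# Coin-Tossed Saturated Nussbaum-Type Gains for Adaptive Consensus with Arbitrary Unknown Control Directions: Quadratic Overshoot in Probability and a Matching Worst-Case Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-frequency Nussbaum gains handle arbitrary unknown control directions, but they need labelled agents. Even in saturated form, they can amplify the disagreement by a factor doubly exponential in the number $n$ of agents. This paper asks how small the transient can be made with saturated gains. We answer the question for the standard adaptive protocol for first-order linearly parameterized agents on a connected undirected graph. First, a gain is introduced whose half-waves grow linearly in length and take their signs from fresh coin tosses. All agents run the same rule, with any amplitude and no knowledge of $n$ or of parameter bounds. Next, consensus is proved to hold almost surely for bounded causal regressors. For plant parameters in fixed ranges, the disagreement energy, initially $V_0$, stays below $O((V_0+n^2)/\delta)$ with probability at least $1-\delta$. Finally, this order is shown to be optimal for $2^{-n/2-1}\le\delta<1/2$ against worst-case causal regressors. The lower bound covers saturated gains, deterministic or independently randomized, that are functions of the Nussbaum variable as long as it has not decreased.

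## 1 Introduction

In the consensus problem for multi-agent systems, each agent tries to agree with the others using only local information. When the signs of the input coefficients are unavailable, one speaks of unknown control directions (UCDs). The classical remedy is the sign-changing gain of Nussbaum [1], which was combined with parameter adaptation in [2, 3].

In a network, the gains of all agents enter one Lyapunov inequality and may cancel each other. Chen *et al.* [4] resolved this for identical UCDs, and partially non-identical UCDs were treated in [5]. On the one hand, Huang *et al.* [6] allowed arbitrary signs by using exponentially growing gains with different frequencies. On the other hand, the growth in amplitude was replaced in [7] by half-waves of bounded amplitude and increasing length, in order to reduce the control shock.

Qiao, Peng, Wen and Huang [8] combined the two ideas. In their design, the half-waves of agent $i$ are stretched geometrically with ratio $b_i$, where $b_i\ge b_{i+1}^4$. The agents need distinct labels, the size of the network and bounds on the coefficients, and $b_1=3^{16}$ already in their three-agent example. A different route [9] decouples the agents by a change of variables, but it requires each agent to measure its absolute state.

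The gain is saturated in [7, 8] for the sake of a safe transient. It is therefore natural to ask *how the best transient achievable with saturated gains depends on the number of agents, and which law of elongation achieves it*. We know of no earlier answer. The contributions are as follows.

(i) We introduce a saturated gain with linear elongation and random signs, and prove a quantitative bound for the inequality containing $n$ such gains (Theorem 3.2).

(ii) For first-order agents on a connected undirected graph with bounded causal regressors, we obtain almost sure consensus without labels or prior bounds. For plant parameters in fixed ranges, the peak disagreement energy is $O(V_0+n^2)$ at any fixed confidence level (Theorem 4.2). For the gains of [8], the worst-case peak can be doubly exponential in $n$ (Corollary 5.5).

(iii) For this protocol, with equal parameter magnitudes and worst-case causal regressors in $\mathbb R^2$, we prove a lower bound for all saturated gains in the class of Section 5. It matches (ii) up to an absolute constant (Corollary 5.4).

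The probabilistic mechanism has a close relative in the shared coins of distributed computing. There a sum of random votes must outweigh the one vote per process that an adversary can withhold. Votes of increasing weight were used by Aspnes and Waarts [10], and a tight quadratic bound on total work is due to Attiya and Censor [11].

Section 2 formulates the problem. Section 3 presents the gain and Section 4 the controller. Section 5 contains the lower bound and the comparison with [8], and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Graph Theory

Let $n\ge2$ agents communicate over a connected undirected graph with Laplacian $L=[l_{ij}]$. Then $L$ is symmetric and positive semidefinite, and its kernel is spanned by the all-ones vector $\mathbf 1$. For $x\in\mathbb R^n$, put
$$e=Lx,\qquad V=\tfrac12x^TLx .$$
We call $V$ the disagreement energy. The Cauchy–Schwarz inequality for the form defined by $L$ gives
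$$e_i^2\le 2l_{ii}V. \tag{1}$$

### 2.2 Nussbaum Function

A function $N$ is a Nussbaum function [1] if $s^{-1}\int_0^sN$ is unbounded above and below as $s\to\infty$. No bounded function has this property. By a *saturated Nussbaum-type gain* we only mean a bounded sign-changing gain used in the same role. No result of [7, 8] is needed below.

### 2.3 Problem Formulation

As in [4, 8], the agents satisfy
$$\dot x_i=\varrho_iu_i+\psi_i^T\theta_i,\qquad i=1,\dots,n, \tag{2}$$
with $x_i,u_i\in\mathbb R$. The constants $\varrho_i\neq0$, including their signs, and the constant vectors $\theta_i$ are unknown. Agent $i$ measures $e_i$ and its regressor $\psi_i$.

The regressors are *causal* if $\psi_i(t)$ is piecewise continuous and is determined by $t$ and the closed-loop trajectory on $[0,t]$. They are *bounded* if they are bounded along each trajectory. We consider only regressors for which the closed loop has a unique maximal solution, on $[0,t_f)$, which continues as long as the state and the regressors stay bounded. This includes every $\psi_i(t,x)$ that is continuous and locally Lipschitz in $x$.

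The objective is to obtain $x_i-x_j\to0$ while keeping the peak $V^*=\sup_{t<t_f}V(t)$ small. We write $V_0=V(0)$.

## 3 Coin-Tossed Saturated Gains

Fix any $a,T>0$. Let $\chi_i(t)$ be continuous and piecewise $C^1$ with $\chi_i(0)=0$. It need not be monotone.

Agent $i$ works in stages $k=1,2,\dots$, beginning at $t_{i,1}=0$. At time $t_{i,k}$ it tosses a fresh fair coin $\xi_{i,k}\in\{\pm1\}$ and then uses
$$N_i(t)=a\,\xi_{i,k}\sin\frac{\chi_i(t)-\chi_i(t_{i,k})}{kT}. \tag{3}$$
The next stage begins at the first time $t_{i,k+1}$, if any, at which $|\chi_i-\chi_i(t_{i,k})|=\pi kT$. Thus $N_i$ is continuous and $|N_i|\le a$.

**Lemma 3.1.** Throughout stage $K$, endpoints included,
$$|\chi_i(t)|\le\pi TK^2,\qquad \Big|\int_0^tN_i\dot\chi_i\,d\tau-2aT\sum_{k=1}^Kk\,\xi_{i,k}\Big|\le 2aTK .$$

*Proof.* The first bound follows from $\sum_{k\le K}k\le K^2$. In stage $k$,
$$\int_{t_{i,k}}^tN_i\dot\chi_i\,d\tau=aTk\,\xi_{i,k}\Big(1-\cos\frac{\chi_i(t)-\chi_i(t_{i,k})}{kT}\Big).$$
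This lies between $0$ and $2aTk\,\xi_{i,k}$. It equals the latter at the end of the stage, whether $\chi_i$ has moved up or down. ∎

**Remark 1.** A new coin is tossed even when $\chi_i$ returns to values it has already visited. Hence $N_i$ is not a fixed function of $\chi_i$, and every stage is a fair bet however $\chi_i$ moves.

List the tosses of the whole network in order of time, breaking ties by index. We call the signals *non-anticipating* if the first $j-1$ outcomes determine whether a $j$-th toss occurs and which agent makes it. Let $K_i\le\infty$ be the total number of tosses of agent $i$.

**Theorem 3.2.** Suppose that the signals are non-anticipating and that a function $V$ satisfies, on $[0,t_f)$,
$$0\le V(t)\le V_0-\sum_{i=1}^n\varrho_i\int_0^tN_i\dot\chi_i\,d\tau+\sum_{i=1}^n\eta_i\sqrt{|\chi_i(t)|}, \tag{4}$$
with constants $V_0,\eta_i\ge0$ and $\varrho_i\ne0$. Define
$$r_i=2aT|\varrho_i|,\quad c_i=r_i+\eta_i\sqrt{\pi T},\quad B=\Big(\sum_{i=1}^n\frac{c_i^{3/2}}{r_i}\Big)^2,\quad \Gamma=\big(V_0^{1/3}+9B^{1/3}\big)^3 .$$
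Then $\mathbb E\sum_ic_iK_i\le\Gamma$, and for every $\lambda>0$,
$$\mathbb P(V^*>\lambda)\le\frac\Gamma\lambda,\qquad \mathbb P\big(\max_ir_iK_i^{3/2}>\lambda\big)\le\frac{5\Gamma}\lambda . \tag{5}$$
In particular, almost surely there are finitely many tosses, and $V$ and all $\chi_i$ are bounded.

*Proof.* *Step 1: a nonnegative submartingale.* Let $K_i^j$ be the number of tosses of agent $i$ among the first $j$ tosses of the network. These counts stay constant after the last toss, if there is one. Put
$$A_j=\sum_ic_iK_i^j,\qquad S_j=\sum_ir_i^2\sum_{k\le K_i^j}k^2,\qquad Y_j=V_0+A_j-2aT\sum_i\varrho_i\sum_{k\le K_i^j}k\,\xi_{i,k}.$$
By (4) and Lemma 3.1, $V(t)\le Y_j$ from the time of the $j$-th toss to that of the next one, inclusive. This also covers $K_i^j=0$, which occurs only at $t=0$. Hence $Y_j\ge0$ and $V^*\le\sup_jY_j$.

Put $\alpha_j=A_j-A_{j-1}\ge0$ and $h_j=(S_j-S_{j-1})^{1/2}$. Both are measurable with respect to the $\sigma$-field $\mathcal F_{j-1}$ of the first $j-1$ tosses, and
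$$Y_j-Y_{j-1}=\alpha_j\pm h_j$$
with a conditionally fair sign. So $Y$ is a submartingale, and $m_j:=\mathbb EY_j=V_0+\mathbb EA_j<\infty$.

*Step 2: the tail of $S_j$.* We need a special case of Burkholder's weak-type inequality [12], and prove it directly. For $s>0$ let
$$\Pi_j=\prod_{l\le j}\cosh(sh_l)\ge1+\tfrac12s^2S_j,\qquad W_j=\frac{\exp(-sY_j)}{\Pi_j}\le\frac1{\Pi_j}\le1 .$$
Then
$$\mathbb E[W_j\mid\mathcal F_{j-1}]=W_{j-1}\exp(-s\alpha_j)\ge W_{j-1}-s\alpha_j .$$
Since $W_0\ge1-sV_0$, we obtain $\mathbb E[1-1/\Pi_j]\le sm_j$. Take $s=\sqrt2/\lambda$, so that $1-1/\Pi_j\ge1/2$ when $S_j\ge\lambda^2$. This gives
$$\mathbb P(S_j\ge\lambda^2)\le\sqrt8\,m_j/\lambda, \tag{6}$$
and therefore
$$\mathbb ES_j^{1/3}\le\int_0^\infty\min\{1,\sqrt8\,m_jy^{-3/2}\}\,dy=6m_j^{2/3}.$$

*Step 3: closing the estimate.* We have $\sum_ir_i^2(K_i^j)^3\le3S_j$. Hölder's inequality with exponents $3/2$ and $3$ yields
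$$A_j=\sum_i\big(c_ir_i^{-2/3}\big)\big(r_i^{2/3}K_i^j\big)\le(3BS_j)^{1/3}.$$
Since $V_0\le m_j$ and $6\cdot3^{1/3}<9$,
$$m_j\le V_0+9B^{1/3}m_j^{2/3}\le\big(V_0^{1/3}+9B^{1/3}\big)m_j^{2/3}.$$
Thus $m_j\le\Gamma$ for every $j$.

Monotone convergence gives $\mathbb E\sum_ic_iK_i\le\Gamma$. Doob's maximal inequality for $Y$ gives the first bound in (5). The second follows from (6), the inequality $r_i^2(K_i^j)^3\le3S_j$, and $\sqrt{24}<5$. ∎

The inequality usually met in Nussbaum designs is linear in $\chi_i$. An unsaturated variant of the gain covers it.

**Corollary 3.3.** Replace (3) by $N_i=ak\,\xi_{i,k}\sin\big((\chi_i-\chi_i(t_{i,k}))/T\big)$, and end each stage when $|\chi_i-\chi_i(t_{i,k})|=\pi T$. Then Theorem 3.2 holds with $\eta_i|\chi_i|$ in place of $\eta_i\sqrt{|\chi_i|}$, and with $c_i=r_i+\eta_i\pi T$.

*Proof.* The second bound of Lemma 3.1 is unchanged, and the first becomes $|\chi_i|\le\pi TK$. The proof of Theorem 3.2 then applies verbatim. ∎

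## 4 Control Design for Multi-Agent Systems with Arbitrary Unknown Control Directions

We keep the protocol of [4, 8] and change only the gain:
$$u_i=-N_iw_i,\qquad w_i=e_i+\psi_i^T\hat\theta_i,\qquad \dot{\hat\theta}_i=\zeta\psi_ie_i,\qquad \dot\chi_i=e_iw_i, \tag{7}$$
with $\zeta>0$, $\hat\theta_i(0)=0$ and $\chi_i(0)=0$. A constant factor in $\dot\chi_i$, as in [8], can be absorbed in the gain.

**Lemma 4.1.** For any gains, the solutions of (2), (7) satisfy
$$\chi_i=\int_0^te_i^2\,d\tau+\frac{|\hat\theta_i|^2}{2\zeta},\qquad V=V_0-\sum_i\varrho_i\int_0^tN_i\dot\chi_i\,d\tau+\frac1\zeta\sum_i\theta_i^T\hat\theta_i . \tag{8}$$

*Proof.* Both identities hold at $t=0$. Their derivatives agree by (2), (7) and $\dot V=\sum_ie_i\dot x_i$. ∎

The first identity is the form in which the Nussbaum variable appears in Mudgett and Morse [2]. It shows that the last term in (8) grows only like $\sqrt{\chi_i}$, whereas the usual Lyapunov estimate has a term linear in $\chi_i$. This is why any amplitude $a$ suffices.

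**Theorem 4.2.** Consider (2), (3), (7) on a connected undirected graph, with arbitrary $a,T,\zeta>0$ and causal regressors. Let $r_i,c_i,\Gamma$ be as in Theorem 3.2 with $\eta_i=|\theta_i|\sqrt{2/\zeta}$, and let $0<\delta<1$.

(i) $\mathbb P(V^*>\Gamma/\delta)\le\delta$, and
$$\Gamma\le4V_0+2916\,n^2\max_i c_i^3/r_i^2 . \tag{9}$$

(ii) If the regressors are bounded, then almost surely $t_f=\infty$, the signals $e_i,\hat\theta_i,\chi_i,u_i$ are bounded, and $x_i-x_j\to0$ for all $i,j$.

(iii) If $|\psi_i|\le\bar\psi$ for all $i$, then with probability at least $1-2\delta$, for all $i$ and $t$,
$$|u_i(t)|\le a\sqrt{\frac{2l_{ii}\Gamma}\delta}+a\bar\psi\sqrt{2\pi\zeta T}\Big(\frac{5\Gamma}{\delta r_i}\Big)^{2/3}.$$

*Proof.* By (8), $|\hat\theta_i|\le\sqrt{2\zeta\chi_i}$, so (4) holds. The trajectory up to the $j$-th toss is determined by the earlier outcomes, so the signals are non-anticipating. Theorem 3.2 gives (i), where (9) follows from $(y+z)^3\le4y^3+4z^3$ for $y,z\ge0$.

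Almost surely there are finitely many tosses, and $V$ and the $\chi_i$ are bounded. By (1) and (8), so are $e_i$, $\hat\theta_i$ and $\int_0^te_i^2$. With bounded regressors, $u$ and $\dot x$ are bounded as well. Hence $t_f=\infty$, and $e_i^2$ is integrable and uniformly continuous. Barbalat's lemma gives $Lx\to0$, which proves (ii).

Finally, $|u_i|\le a(|e_i|+\bar\psi|\hat\theta_i|)$, and $|\hat\theta_i|\le\sqrt{2\pi\zeta T}\,K_i$ by Lemma 3.1. Now (iii) follows from (1) and (5). ∎

**Remark 2.** Agents without labels need randomness in this protocol. Take two agents with the same deterministic gain function, $\varrho_1=-\varrho_2$ and $\psi_i=0$. Then $\chi_1=\chi_2$, and $x_1-x_2$ is constant.

**Remark 3.** The theorem concerns the disagreement, and it makes no claim about the common value. If the agents start in agreement and $\psi_i^T\theta_i\equiv1$, they drift together under (7) whatever the gains are.

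## 5 Optimality and Comparison

A *saturated gain rule of amplitude $a$* is any rule for producing the $N_i$ in (7) with the following property. There are independent random locally Lipschitz functions $g_1,\dots,g_n:[0,\infty)\to[-a,a]$ such that
$$N_i(t)=g_i(\chi_i(t))\quad\text{as long as }\chi_i\text{ has been nondecreasing.}$$
The laws of the $g_i$ may depend on anything except the signs of the $\varrho_i$ and the regressors. The class contains (3) and every family of locally Lipschitz functions bounded by $a$, including those of [8].

Throughout this section we assume
$$|\varrho_i|=\varrho,\qquad \theta_i=(\vartheta,0)^T\in\mathbb R^2,\qquad e_i(0)\ne0\quad\text{for all }i, \tag{10}$$
with $\varrho,\vartheta>0$. Put
$$\mathcal E=\frac{\vartheta^2}{a\varrho\zeta},\qquad Q=V_0+n^2\mathcal E .$$
In the lemmas and proofs we replace $(t,x,N_i,\chi_i,\psi_i,\hat\theta_i)$ by
$$\big(a\varrho t,\ x/\sqrt{\mathcal E},\ N_i/a,\ a\varrho\chi_i/\mathcal E,\ \psi_i\sqrt{\zeta/(a\varrho)},\ a\varrho\hat\theta_i/\vartheta\big).$$
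This divides $V$ by $\mathcal E$ and reduces (2), (7) to the case $a=\varrho=\vartheta=\zeta=1$. In these units, define
$$X_i(s)=-\varrho_i\int_0^sg_i,\qquad F_i(s)=X_i(s)+\sqrt s,\qquad \Phi=\frac{V_0}4+\sum_iF_i(\chi_i).$$
Since $|X_i'|\le1$, we have $F_i\ge0$ on $[0,1]$.

A *move* increases one $\chi_j$ continuously while the others stay fixed. It may be stopped on the basis of the parts of the $X_i$ traversed so far.

**Lemma 5.1.** Fix $\ell\in\mathbb N$ and $0<s_0\le1\le\bar s$. Bounded causal regressors can first raise all $\chi_i$ into $(0,s_0]$ and then execute any $\ell$ moves within $[0,\bar s]^n$, for as long as $\Phi>0$. During the moves, $V\ge\Phi$.

The proof is given in Appendix A. The next lemma shows that each agent can be made to yield an expected profit of order $H^{2/3}$ at a risk of at most $H$.

**Lemma 5.2.** Let $X$ be a random $C^1$ function with $X(0)=0$ and $|X'|\le1$, such that $X$ and $-X$ have the same law. There are stopping times $1/4=\tau_0\le\tau_1\le\cdots$ of $X$ with
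$$\tau_m\le\frac{16^m}4,\qquad |X|\le8^m\text{ on }[0,\tau_m],\qquad \mathbb E\big[X(\tau_m)+\sqrt{\tau_m}\big]\ge4^{m-1}.$$

*Proof.* Let $R_m$ be the smaller of $16^m/4$ and the first $s$ with $|X(s)|=8^m$. Then $R_0=1/4$, the $R_m$ are nondecreasing, and $\mathbb EX(R_m)=0$ by symmetry. This settles $m=0$. For $m\ge1$ we find $\tau_m\in[R_{m-1},R_m]$.

*Case One:* $\mathbb P(R_m=16^m/4)\ge1/2$. Take $\tau_m=R_m$. Then $\mathbb E\sqrt{\tau_m}\ge4^{m-1}$.

*Case Two:* $\mathbb P(R_m<16^m/4)>1/2$. The increment $\Delta=X(R_m)-X(R_{m-1})$ then satisfies
$$\mathbb E\Delta^2\ge\tfrac12\big(\tfrac78\big)^264^m\ge64^m/4 .$$
Let $D_s=X(R_m)-X(s)$ if $R_{m-1}\le s<R_m$, and $D_s=0$ otherwise. Then
$$\frac{\Delta^2}2=\int_0^{16^m/4}X'(s)D_s\,ds,\qquad X'(s)=\int_0^1\big(1_{\{X'(s)>v\}}-1_{\{X'(s)<-v\}}\big)\,dv .$$
Replacing $X$ by $-X$ preserves $R_{m-1}$ and $R_m$ and changes the signs of $X'$ and $D_s$. Hence
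$$\frac{\mathbb E\Delta^2}4=\int_0^{16^m/4}\!\!\int_0^1\mathbb E\big[-D_s1_{\{X'(s)<-v\}}\big]\,dv\,ds .$$
So there is a deterministic pair $(s,v)$ at which the integrand is at least $\mathbb E\Delta^2/16^m\ge4^{m-1}$.

Put $\tau_m=s$ if $R_{m-1}\le s<R_m$ and $X'(s)<-v$, and $\tau_m=R_m$ otherwise. This is a stopping time, because $X'(s)$ is a left derivative. Moreover,
$$X(\tau_m)=X(R_m)-D_s1_{\{X'(s)<-v\}},$$
so $\mathbb EX(\tau_m)\ge4^{m-1}$. ∎

**Theorem 5.3.** Assume (10), and consider (2), (7) on any connected undirected graph with any saturated gain rule of amplitude $a$. For every integer $0\le k\le n/2$ there are signs of the $\varrho_i$ and bounded causal regressors such that
$$\mathbb P\big(V^*\ge2^{k-22}Q\big)\ge2^{-k-1}.$$

*Proof.* Choose the signs independently and uniformly, independently of the $g_i$. It suffices to prove the bound in this setting, since averaging then gives a fixed sign vector. The $X_i$ are now independent and symmetric. Let $\tau_{i,m}$ be their stopping times from Lemma 5.2, and put
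$$Z_{i,m}=F_i(\tau_{i,m}),\qquad p=\lceil n/2\rceil,\qquad f_0=2^{-22}Q .$$
We apply Lemma 5.1 with $s_0=\min\{1/4,f_0,4f_0^2\}$ and with $\ell,\bar s$ large enough for the moves below. We abandon the moves if $\Phi$ reaches zero. Agents that have not yet been moved contribute nonnegative terms to $\Phi$, and we drop these terms.

*Step 1: reaching $f_0$.* In round $m=0,\dots,J$, move agents $1,\dots,p$ in turn to $\chi_i=\tau_{i,m}$. Round $0$ keeps $\Phi>0$ and gives $Z_{i,0}\ge1/4$. If $p<2^{15}$, take $J=0$. Then $\sum_{i\le p}Z_{i,0}\ge2^{-17}p^2$ surely.

Otherwise choose $J\ge0$ with $2^{-17}p<4^J\le2^{-15}p$. Since $-8^m\le Z_{i,m}\le\frac32\,8^m$, the variance of $Z_{i,m}$ is at most $2\cdot64^m$. Let $\Omega$ be the event that
$$\Big|\sum_{i\le j}(Z_{i,m}-\mathbb EZ_{i,m})\Big|\le\frac{p\,4^m}{64}\qquad\text{for all }j\le p,\ m\le J .$$
Kolmogorov's maximal inequality gives
$$\mathbb P(\Omega^c)\le\frac{2^{13}}p\sum_{m\le J}4^m\le\frac{2^{14}\,4^J}p\le\frac12 .$$
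On $\Omega$, while agent $j$ moves in a round $m\ge1$,
$$\begin{aligned}\sum_{i\le p}F_i(\chi_i)&\ge\sum_{i<j}Z_{i,m}+\sum_{j<i\le p}Z_{i,m-1}-8^m\\ &\ge(p-1)4^{m-2}-\frac{p\,4^m}{64}-\frac{2p\,4^{m-1}}{64}-8^m=4^m\Big(\frac{5p}{128}-\frac1{16}-2^m\Big).\end{aligned}$$
This is positive because $2^m\le2^{-15}p$. All rounds are therefore completed on $\Omega$, and
$$\sum_{i\le p}Z_{i,J}\ge p\,4^J\big(\tfrac14-\tfrac1{64}\big)\ge2^{-20}p^2\ge2^{-22}n^2 .$$
In both cases, with probability at least $1/2$ the rounds are completed and $V_0/4+\sum_{i\le p}F_i(\chi_i)\ge f_0$.

*Step 2: doubling.* For $l=0,\dots,k-1$, let $j=p+l+1$ and $f=2^lf_0$, and suppose that $V_0/4+\sum_{i<j}F_i(\chi_i)\ge f$. Move agent $j$ until $|X_j|=f$ or $\chi_j=4f^2$. This does not happen before $s_0$.

During the move $F_j>-f$, so $\Phi>0$. At its end $F_j\ge f$, unless $X_j=-f$. By symmetry the latter has probability at most $1/2$, and this event is independent of the earlier agents. Hence $V\ge\Phi\ge2^kf_0$ is reached with probability at least $2^{-k-1}$. ∎

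**Corollary 5.4.** Assume (10). Let $\lambda^*(\delta)$ be the infimum of those $\lambda$ for which some saturated gain rule of amplitude $a$ guarantees $\mathbb P(V^*>\lambda)\le\delta$ for all signs and all bounded causal regressors. If $2^{-n/2-1}\le\delta<1/2$, then
$$2^{-24}\,\frac Q\delta\le\lambda^*(\delta)\le2^{17}\,\frac Q\delta,\qquad Q=V_0+\frac{n^2\vartheta^2}{a\varrho\zeta}.$$
The upper bound is achieved by (3) with $T=\pi\vartheta^2/(2a^2\varrho^2\zeta)$, which does not depend on $n$, $V_0$, $\delta$ or the graph.

*Proof.* For this $T$ we have $r_i=\pi\mathcal E$ and $c_i=2r_i$, so (9) gives $\Gamma\le2^{17}Q$. For the lower bound, apply Theorem 5.3 with the integer $k$ satisfying $2^{-k-2}\le\delta<2^{-k-1}$. ∎

We can now compare with [8] in the same performance measure. There, $\int_0^sg_1$ has successive extrema $(-1)^ma_1T_1b_1^m$ for $m\ge0$, where $b_1\ge b_n^{4^{n-1}}$ and $b_n>2$.

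**Corollary 5.5.** Assume (10) and use the gains of [8]. If $V_0=4\varrho a_1T_1b_1^m$ for an integer $m\ge0$, then some signs and bounded causal regressors give
$$V^*\ge\tfrac14\,b_n^{4^{n-1}}V_0 .$$

*Proof.* Give $\varrho_1$ the sign $(-1)^m$, take $s_0$ small, and move only agent 1. The function $X_1$ stays at or above $-V_0/4$ until it reaches $b_1V_0/4$. Thus $\Phi>0$ throughout, and Lemma 5.1 applies. ∎

**Remark 4.** The regressors in Theorem 5.3 and Corollary 5.5 react to the trajectory and may be very large. These results therefore limit guarantees that are uniform in the regressors, such as Theorem 4.2(i) or any bound derived from the Lyapunov inequality alone. A particular regressor may give a much smaller peak. The numerical constants have not been optimized.

## 6 Conclusion

For the protocol (7) on connected undirected graphs, linear elongation with fresh random signs gives almost sure consensus under arbitrary UCDs and bounded causal regressors. It needs no labels, no prior bounds and no minimum amplitude. In the setting of Section 5, the best peak energy that saturated gains can guarantee with probability $1-\delta$ has order $(V_0+n^2\vartheta^2/(a\varrho\zeta))/\delta$ for $2^{-n/2-1}\le\delta<1/2$. Directed graphs, time-varying coefficients, and the optimal order for regressors with a prescribed bound are not covered here.

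## Appendix A. Proof of Lemma 5.1

Write $\hat\theta_i=(y_i,q_i)^T$ and $z_i=\int_0^te_i^2$. Every $\chi_i$ will be nondecreasing during the construction, so (8) reads
$$q_i^2=2(\chi_i-z_i)-y_i^2,\qquad V=V_0+\sum_i\big(X_i(\chi_i)+y_i\big). \tag{A.1}$$
Also $X_i(\chi_i)=\int_0^te_i\dot x_i-y_i$. The traversed part of $X_i$ is thus determined by the past trajectory, and stopping a move is a causal decision.

*Start-up.* Use $\psi_i=(0,e_i)^T$. Then $y_i=0$, $q_i=z_i$ and $\chi_i=z_i+z_i^2/2$. Since $|N_i|\le1$ and $e_i(0)\ne0$, there are deterministic $t_0,q_0>0$ such that the values $s_i=\chi_i(t_0)$ satisfy
$$0<s_i\le s_0,\qquad \sum_i\sqrt{s_i}\le V_0/4,\qquad q_i(t_0)\ge q_0 .$$

*Invariants.* Let $\varepsilon=\min\{q_0/2,V_0/(4n)\}$. From $t_0$ until the last move ends, we maintain
$$\big|y_i-\sqrt{\chi_i}+\sqrt{s_i}\big|\le\varepsilon,\qquad z_i-z_i(t_0)\le q_0^2/8 . \tag{A.2}$$
The first inequality and (A.1) give
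$$\Phi+V_0/4\le V\le V_0+n(\bar s+\sqrt{\bar s}+\varepsilon). \tag{A.3}$$
By (1), $e$ then has a deterministic bound. So the second inequality in (A.2) holds if each move is made in a sufficiently short time, which the construction below allows.

Moreover, (A.2) gives $y_i^2\le2(\chi_i-s_i)+2\varepsilon^2$. Hence
$$q_i^2=q_i(t_0)^2+2(\chi_i-s_i)-2\big(z_i-z_i(t_0)\big)-y_i^2\ge q_0^2/4 .$$
We may therefore prescribe $w_i$ and $d_i:=\psi_i^T\theta_i$ freely, by taking
$$\psi_i=\big(d_i,\ (w_i-e_i-d_iy_i)/q_i\big)^T .$$
The closed loop becomes
$$\dot x_i=-\varrho_iN_iw_i+d_i,\qquad \dot\chi_i=e_iw_i,\qquad \dot y_i=e_id_i .$$
A move of agent $j$ consists of the following two parts.

*Alignment.* Set all $w_i=0$. Then $\chi$ is fixed, $x$ can follow any smooth path at any speed, and $\dot y_i=e_i\dot x_i$.

Choose a smooth path $\bar x(\tau)$, $0\le\tau\le1$, which is constant near its ends, lies in the current level set of $V$, and leads from the current state to one in which all agents other than $j$ agree. For $n\ge3$ such a path exists because the level set is the product of a connected ellipsoid and a line. For $n=2$ take the constant path.

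We follow this path while hardly changing $y$, by the standard device of fast oscillations [13]. Put $\bar e=L\bar x$ and $v_i=\bar e_i\bar x_i'$. Since $\sum_iv_i=0$, the vector $\phi=-2L^+v$ solves $L\phi=-2v$, where $L^+$ is the pseudoinverse. For $\omega\in2\pi\mathbb N$, the path
$$x=\bar x+\omega^{-1/2}(\phi\cos\omega\tau+\mathbf 1\sin\omega\tau)$$
has the same endpoints as $\bar x$. Along it, $e_i=\bar e_i-2\omega^{-1/2}v_i\cos\omega\tau$, and
$$e_ix_i'=\omega^{1/2}\bar e_i(\cos\omega\tau-\phi_i\sin\omega\tau)-v_i\cos2\omega\tau+v_i\phi_i\sin2\omega\tau+O(\omega^{-1/2}).$$
Integration by parts gives $\sup_\tau|\int_0^\tau e_ix_i'|=O(\omega^{-1/2})$. Choose $\omega$ so that this is at most $\varepsilon/\ell$ for every $i$, and traverse the path as fast as required.

*Advance.* Now set $w_i=d_i=0$ for $i\ne j$. These agents stay in agreement, so $e_j^2=2l_{jj}V$. By (A.3), $e_j$ is bounded away from zero as long as $\Phi>0$. For a constant $\Lambda>0$, set
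$$w_j=\frac\Lambda{e_j},\qquad d_j=\frac{w_j}{2\sqrt{\chi_j}} .$$
Then $\dot\chi_j=\Lambda$, the other $\chi_i$ are fixed, and every $y_i-\sqrt{\chi_i}$ is constant. The duration is at most $\bar s/\Lambda$, which can be made as short as required.

The quantity $y_i-\sqrt{\chi_i}+\sqrt{s_i}$ vanishes at $t_0$. It changes only during alignments, by at most $\varepsilon/\ell$ in each. Thus (A.2) holds throughout, and (A.3) gives $V\ge\Phi$. After the last move, or if $\Phi$ reaches zero, set all $\psi_i=0$. The resulting regressors are causal, piecewise continuous and bounded. ∎
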